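# Approximating Linear-Parametric Optimization Problems Without Sign Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation set for a linear-multi-parametric optimization problem contains a near-optimal solution for every parameter vector. Nemesch, Ruzika, Thielen, and Wittmann compute such sets in polynomial time if all objective values are non-negative. They also show that non-negative optimal values alone do not suffice for two parameters. We remove the sign assumption. Our algorithm has the same approximation guarantee as theirs, and it runs in polynomial time whenever approximation sets of polynomial cardinality exist, even if only for a polynomially large approximation factor. This condition is also necessary. It always holds for one parameter, which settles a case left open by these authors. We further replace their cardinality bound by tight bounds. For maximization with $p\ge2$ parameters and objective values no smaller than $-\kappa$ times the optimum, the worst-case cardinality is $\Theta((1+\kappa)^{(p-1)/2}\varepsilon^{-p/2})$, independent of the parameter set and the encoding length. A second algorithm uses an exact oracle to find approximation sets whose cardinality is within a logarithmic factor of the minimum for the same approximation factor.

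## 1 Introduction

The costs in an optimization model often depend on prices, tolls, or other quantities that are unknown when the model is solved. Parametric optimization prepares for this by computing a set of solutions that serves all values of these quantities at once. An exact set of this kind can be exponentially large, so one looks for small sets of near-optimal solutions. We use the model of [23].

**Definition 1.** An instance of a *(linear) $p$-parametric optimization problem* is a triple $\Pi=(\Lambda,X,f)$. It consists of a polyhedron $\Lambda=\{\lambda\in\mathbb R^p:Q\lambda\ge d\}$ given by $m$ rational inequalities, a set $X$ of feasible solutions, and a function $f\colon X\to\mathbb R^{p+1}$. For $\lambda\in\Lambda$, the problem $\Pi(\lambda)$ is to maximize (or minimize)
$$F_\lambda(x):=\sum_{i=1}^p\lambda_if_i(x)+f_{p+1}(x)$$
over $X$. Its optimal value is $F^*(\lambda)$.

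Since we allow values of both signs, we define approximation by the ratio to the optimum.

**Definition 2.** Let $\gamma\ge1$. A solution $x$ *$\gamma$-approximates* $\Pi(\lambda)$ if $F_\lambda(x)=c\,F^*(\lambda)$ for some $c\in[1/\gamma,\gamma]$. A *$\gamma$-approximation set* contains such a solution for every $\lambda\in\Lambda$. Its minimum cardinality is denoted by $N_\gamma$.

For $F^*\ge0$, this is the usual notion. The $(1-\varepsilon)$-approximation sets for maximization in [23] correspond to $\gamma=1/(1-\varepsilon)$.

Approximation sets go back to Katoh and Ibaraki [18]. General algorithms are given by Bazgan et al. [4] for one parameter and by Helfrich et al. [16] for several parameters. The equivalent convex approximation sets of multi-objective optimization are studied in [10, 22]. In [4, 10, 16, 22], the parameter set is essentially the non-negative orthant and all $f_i$ are non-negative. Arbitrary signs have been treated for special problems, such as the $1$-parametric knapsack problem [17].

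The most general result we know is due to Nemesch, Ruzika, Thielen, and Wittmann [23, Theorems 1, 4, and 5]. It allows every polyhedron $\Lambda$ but requires $F_\lambda(x)\ge0$ for all $\lambda\in\Lambda$ and $x\in X$. Given an $\alpha$-approximation oracle for $\Pi(\lambda)$, their algorithm computes a $(1+\varepsilon)\alpha$-approximation set in polynomial time. If $L$ bounds the encoding length of each single number, their proof bounds the cardinality by
$$\mathcal O\big(m^{\lfloor p/2\rfloor\lceil p/2\rceil}(L/\varepsilon)^{p+1}\big).\tag{1}$$
For maximization under the weaker assumption $F^*\ge0$, they prove an exponential lower bound for $p=2$ and leave $p=1$ open. They also ask for multi-parametric algorithms whose output is bounded in terms of the smallest approximation set. For non-negative objectives, Diakonikolas and Yannakakis [10, 11] obtain results of this type. With three or more objectives, their logarithmic guarantees come at the price of a slightly larger $\varepsilon$.

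Approximation sets are also related to polytopal approximation of convex bodies. In $\mathbb R^{p+1}$, the rate $\varepsilon^{-p/2}$ is classical [6, 12]. Through the $\varepsilon$-kernels of [1], it yields the existence of approximation sets of this size for non-negative maximization problems. Barvinok [3] considers bodies $C$ with $-C\subseteq\kappa C$. His bounds are designed to be uniform in the dimension and grow like $\kappa^{(p+1)/2}$.

## 2 Our Contribution

Our main result removes the sign assumption from the theorem of [23]. The algorithm in Section 4 computes a $(1+\varepsilon)\alpha$-approximation set for instances with arbitrary signs. Simultaneously for all $\beta\ge1$, its running time is polynomial in the input size, the oracle time, $1/\varepsilon$, $\alpha$, $\beta$, and $N_\beta$ (Theorem 3). Hence it runs in polynomial time as soon as a coarse approximation set of polynomial cardinality exists, and it does not need to know that set. No weaker assumption is possible (Corollary 5).

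The same algorithm satisfies the cardinality bounds in Table 1 (Theorem 4). They improve (1), settle the open case $p=1$, and quantify the cost of negative objective values. Section 5 extends the algorithm to unbounded parameter sets, and Section 7 shows that the bounds in Table 1 are tight.

Section 6 addresses the second question of [23]. Given an exact oracle and any $\gamma\ge1$, we compute a $\gamma$-approximation set of cardinality $\mathcal O(N_\gamma\log(2N_\gamma))$, or $\mathcal O(N_\gamma)$ if $p\le2$. The running time is polynomial in the input size and $N_\gamma$. The factor $\gamma$ is not relaxed, and no sign assumption is made.

## 3 Preliminaries

We write $\langle\cdot\rangle$ for encoding length and $\|\cdot\|$ for the Euclidean norm. Constants in asymptotic bounds depend only on $p$.

Replacing $f$ by $-f$ exchanges minimization and maximization and preserves Definition 2. **We therefore assume maximization** unless stated otherwise. A minimization problem with non-negative values becomes a maximization problem with non-positive values.

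For $\gamma\ge1$ and a finite, non-empty set $S\subseteq X$, let
$$\psi_\gamma(t):=\max\{\gamma t,\,t/\gamma\},\qquad G_S(\lambda):=\max_{x\in S}F_\lambda(x).$$
The function $\psi_\gamma$ is convex and strictly increasing, with $\psi_\gamma(t)\ge t$ and $\psi_\gamma\circ\psi_{\gamma'}=\psi_{\gamma\gamma'}$. A solution $x$ $\gamma$-approximates $\Pi(\lambda)$ if and only if $F^*(\lambda)\le\psi_\gamma(F_\lambda(x))$. Thus $S$ is a $\gamma$-approximation set if and only if $F^*\le\psi_\gamma\circ G_S$ on $\Lambda$. We also write
$$\omega_p(t):=\begin{cases}\log_2(2+t)&\text{if }p=1,\\(1+t)^{(p-1)/2}&\text{if }p\ge2.\end{cases}$$

### 3.1 Assumptions

We keep those assumptions of [23] that do not concern signs.

**Assumption 1.**

- (a) The function $f$ is computable in polynomial time. The finite set $X_{\mathsf{pol}}$ of solutions with polynomially bounded encoding length contains an optimal solution for every $\lambda\in\Lambda$.
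- (b) The number $p$ is constant, and $\Lambda$ is $p$-dimensional.
- (c) For a known rational $\alpha\ge1$, an oracle $\mathsf{Alg}_\alpha$ maps each rational $\lambda\in\Lambda$ to a solution in $X_{\mathsf{pol}}$ that $\alpha$-approximates $\Pi(\lambda)$.

All our queries have polynomial encoding length, and $T_{\mathsf{Alg}}$ bounds the time for one query.

We may assume $X=X_{\mathsf{pol}}$. Indeed, for fixed $x\in X$, the convex sets $\{\lambda\in\Lambda:F_\lambda(x)>F_\lambda(x')\}$ with $x'\in X_{\mathsf{pol}}$ have empty intersection. By Helly's theorem, at most $p+1$ of them already have empty intersection, and the corresponding solutions can replace $x$. So the restriction increases $N_\gamma$ by a factor of at most $p+1$.

Let $L\ge2$ be a known bound on the encoding length of every entry of $Q$, $d$, and $f(x)$ for $x\in X$. It also bounds the encoding lengths of $\alpha$ and of the accuracy input, which is $\varepsilon$ or, in Section 6, $\gamma$. By Assumption 1, $L$ is polynomial in the input size. As $f$ takes at most $2^{\mathcal O(L)}$ values, we have $N_\gamma\le2^{\mathcal O(L)}$.

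We call a number, vector, or inequality *short* if its encoding length is in $\mathcal O(L)$. The absolute value of a non-zero short number lies between $2^{-\mathcal O(L)}$ and $2^{\mathcal O(L)}$. In fixed dimension, Cramer's rule gives two standard facts:

- Polyhedra defined by short inequalities have short vertices.
- A feasible system of short weak and strict linear inequalities has a short solution.

**Table 1.** Worst-case cardinality of smallest $(1+\varepsilon)$-approximation sets. For constant $\alpha$, Algorithm 1 returns a $(1+\varepsilon)\alpha$-approximation set within the bound in the last column.

| Setting | Result in [23] | This paper |
|---|---|---|
| minimization, $F_\lambda(x)\ge0$ | bound (1) | $\Theta(m^{\lfloor p/2\rfloor}(L/\sqrt\varepsilon)^p)$ |
| maximization, $F_\lambda(x)\ge0$ | bound (1) | $\Theta(\varepsilon^{-p/2})$, cf. [1] |
| maximization, $F_\lambda(x)\ge-\kappa\lvert F^*(\lambda)\rvert$ | not covered | $\Theta(\omega_p(\kappa)\,\varepsilon^{-p/2})$ |
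| maximization, $p=1$, $F^*\ge0$ | open | $\Theta(L/\sqrt\varepsilon)$ |
| $p=1$, arbitrary signs | not covered | $\Theta(L/\sqrt\varepsilon)$ |

### 3.2 Polyhedral Characterization

Except in Section 5, we assume that $\Lambda$ is a polytope. For a non-empty set $S\subseteq X$, consider
$$\mathcal E(S):=\big\{(\lambda,z)\in\Lambda\times\mathbb R:\ z\ge2F_\lambda(x)\text{ and }z\ge F_\lambda(x)/2\text{ for all }x\in S\big\}.$$
This is the epigraph of $\psi_2\circ G_S$. The projections to $\Lambda$ of its non-vertical facets are the *cells* of $S$, and the projections of its vertices are the *test points* of $S$. The cells cover $\Lambda$, their vertices are test points, and all test points are short.

**Lemma 1.**

- (a) On each cell, $G_S$ is affine and either non-negative or non-positive.
- (b) If $F^*(\lambda)\le\psi_\gamma(G_S(\lambda))$ at all test points, then $S$ is a $\gamma$-approximation set.
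- (c) The set $\Lambda$ is covered by $\mathcal O((|S|+m)^{\lceil p/2\rceil})$ simplices of dimension $p$, each of which has short vertices and lies in a cell.

*Proof.* (a) Consider the facet given by $z=cF_\lambda(x)$, where $c\in\{2,\frac12\}$. On its cell,
$$\psi_2(G_S(\lambda))=cF_\lambda(x)\le\psi_2(F_\lambda(x))\le\psi_2(G_S(\lambda)).$$
Equality holds throughout. Hence $G_S(\lambda)=F_\lambda(x)$, and $c$ determines the sign.

(b) By (a), $\psi_\gamma\circ G_S$ is affine on each cell. Since $F^*$ is convex, the inequality extends from the vertices to the whole cell.

(c) Cut off $\mathcal E(S)$ above its highest vertex. This gives a $(p+1)$-dimensional polytope with at most $2|S|+m+1$ facets. By Lemma 13 in the appendix, it is a union of $\mathcal O((|S|+m)^{\lceil p/2\rceil})$ simplices spanned by its vertices. Every non-vertical facet of $\mathcal E(S)$ is a union of $p$-dimensional faces of these simplices. Project these faces to $\Lambda$. ∎

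## 4 The Approximation Algorithm for Arbitrary Signs

The algorithm is built on the refinement loop of [23], which queries the oracle at the vertices of the current polyhedron and keeps a solution if it is a significant improvement. We make two changes. First, we use the vertices of $\mathcal E(S)$, so that the places where $G_S$ changes sign are tested as well. Second, we run the loop again on the solutions found in the first pass. These are listed explicitly, so the second pass has an exact oracle.

**Algorithm 1.** *Input:* an instance $\Pi$ and a rational $\varepsilon\in(0,1]$. Let $\delta:=\varepsilon/3$.

> **Procedure** $\mathrm{Refine}(\mathsf O)$, for an oracle $\mathsf O$:
>
> 1. Choose a vertex $\lambda$ of $\Lambda$ and set $S\gets\{\mathsf O(\lambda)\}$.
> 2. For each test point $\lambda$ of $S$, compute $x\gets\mathsf O(\lambda)$. If $F_\lambda(x)>\psi_{1+\delta}(G_S(\lambda))$, add $x$ to $S$ and restart Step 2.
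> 3. Return $S$.
>
> **First pass:** $S_1\gets\mathrm{Refine}(\mathsf{Alg}_\alpha)$.
>
> **Second pass:** $S_2\gets\mathrm{Refine}\big(\lambda\mapsto\arg\max_{x\in S_1}F_\lambda(x)\big)$.
>
> **Output:** $S_2$.

**Theorem 2.** Algorithm 1 terminates and returns a $(1+\varepsilon)\alpha$-approximation set.

*Proof.* Every added solution is new, and $X$ is finite. At the end of the first pass, every test point $\lambda$ of $S_1$ satisfies
$$F^*(\lambda)\le\psi_\alpha\big(F_\lambda(\mathsf{Alg}_\alpha(\lambda))\big)\le\psi_{(1+\delta)\alpha}(G_{S_1}(\lambda)).$$
By Lemma 1(b), $S_1$ is a $(1+\delta)\alpha$-approximation set. The same argument for the instance $(\Lambda,S_1,f)$ gives $G_{S_1}\le\psi_{1+\delta}\circ G_{S_2}$. Finally, $(1+\delta)^2\le1+\varepsilon$. ∎

### 4.1 Running Time and Cardinality

**Theorem 3.** For every $\beta\ge1$,
$$|S_1|\in\mathcal O\Big((N_\beta+m)^{\lceil p/2\rceil}\,L^p\,(\alpha\beta/\varepsilon)^{p+1}\Big).$$
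The running time of Algorithm 1 is polynomial in this bound, $\langle\Pi\rangle$, and $T_{\mathsf{Alg}}$.

**Theorem 4.** The output of Algorithm 1 satisfies the following bounds.

- (a) For every $\beta\ge1$, we have $|S_2|\in\mathcal O\big((N_\beta+m)^{\lceil p/2\rceil}\,\omega_p(\alpha\beta)\,(L/\sqrt\varepsilon)^p\big)$.
- (b) If $\kappa\ge0$ and $F_\lambda(x)\ge-\kappa|F^*(\lambda)|$ for all $\lambda$ and $x$, then $|S_2|\in\mathcal O\big(\omega_p(\alpha\kappa)\,\varepsilon^{-p/2}\big)$.
- (c) If $p=1$, then $|S_2|\in\mathcal O(L/\sqrt\varepsilon)$.
- (d) If $F_\lambda(x)\le0$ for all $\lambda$ and $x$, then $|S_2|\in\mathcal O\big(m^{\lfloor p/2\rfloor}(L/\sqrt\varepsilon)^p\big)$. If $\Lambda$ is a simple polytope, $m^{\lfloor p/2\rfloor}$ can be replaced by its number of vertices.

The setting of [23] is covered by (d) and by (b) with $\kappa=0$. There the bounds do not depend on $\alpha$. Moreover, the first pass is then the algorithm of [23], so the running time remains polynomial for every $\alpha$.

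**Corollary 5.** Consider a parametric problem that satisfies Assumption 1 with a polynomial-time oracle and polynomially bounded $\alpha$. The following are equivalent.

1. For some polynomial $q$, every instance $\Pi$ has a $q(\langle\Pi\rangle)$-approximation set of cardinality at most $q(\langle\Pi\rangle)$.
2. Algorithm 1 computes a $(1+\varepsilon)\alpha$-approximation set in time polynomial in $\langle\Pi,\varepsilon\rangle$ and $1/\varepsilon$.

Both statements hold in cases (c) and (d) of Theorem 4, and in case (b) if $\kappa$ is polynomially bounded.

*Proof.* Statement 1 implies statement 2 by Theorem 3 with $\beta=q(\langle\Pi\rangle)$. For the converse, take $\varepsilon=1$. In the listed cases, apply Theorem 4 with $\varepsilon=1$ and an exact oracle, which need not be efficient. This bounds $N_2$ polynomially. ∎

In particular, if the non-parametric problem has an FPTAS, then the parametric problem has an FPTAS if and only if statement 1 holds.

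**Example 1.** Consider the maximization of an additive weight function over an independence system on $n$ elements, as in the knapsack or matching problem. Let the weights be arbitrary affine functions of $\lambda$. The empty set and the feasible singletons form an $n$-approximation set, so statement 1 holds.

**Example 2.** The ground state problem for an Ising spin glass on a simple graph $(V,E)$ is to maximize $\sum_{uv\in E}c_{uv}(\lambda)x_ux_v$ over $x\in\{\pm1\}^V$. Let the couplings $c_{uv}$ be affine in $\lambda$. Choose $x$ uniformly at random subject to a prescribed value of $x_ux_v$. All other terms then have mean zero, so $F^*(\lambda)\ge|c_{uv}(\lambda)|$ for every edge. Hence Theorem 4(b) applies with $\kappa=|E|$. On planar graphs, the exact algorithm of [2] therefore yields a parametric FPTAS.

The rest of this section proves Theorems 3 and 4 in two steps. Section 4.2 bounds the number of iterations whose objective values have comparable magnitude. Section 4.3 partitions all iterations into few groups of this kind.

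### 4.2 A Packing Bound

Fix one of the two passes. Let $x^1,x^2,\dots$ be the solutions in their order of insertion, let $\lambda^i$ be the query that produced $x^i$, and let
$$a_{ij}:=F_{\lambda^i}(x^j).$$
We use the following properties.

- **(P1)** The matrix $(a_{ij})$ has rank at most $p+1$. All $\lambda^i$ and $a_{ij}$ are short.
- **(P2)** For $i<j$, we have $a_{ji}<a_{jj}-\frac\delta2|a_{jj}|$.
- **(P3)** The solution $x^i$ $2\alpha$-approximates $\Pi(\lambda^i)$.
- **(P4)** In the second pass, $a_{ij}\le a_{ii}$ for all $i,j$.

For (P2), the test in Step 2 gives $a_{ji}<\min\{a_{jj}/(1+\delta),(1+\delta)a_{jj}\}$. In the second pass, (P3) holds because $S_1$ is a $(1+\delta)\alpha$-approximation set. If $\alpha=1$, then (P4) also holds in the first pass, so the bounds of Theorem 4 then apply to $S_1$ as well.

We begin with a geometric lemma. Part (a) is Minty's argument for monotone sets [21]. Part (b) applies it after an anisotropic rescaling inside each patch of a covering in the style of [6, 12].

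**Lemma 6.** Let $(\eta_i,g_i)_{i\in I}$ be a finite family in $[-1,1]^p\times\mathbb R^p$ such that, for all $i\ne j$,
$$g_i^{\mathsf T}(\eta_j-\eta_i)\le1\qquad\text{and}\qquad(g_i-g_j)^{\mathsf T}(\eta_i-\eta_j)\ge\delta/2.\tag{2}$$

- (a) If $\|g_i\|\le1$ for all $i$, then $|I|\in\mathcal O(\delta^{-p/2})$.
- (b) If $R\ge1$ and $R\le\|g_i\|\le2R$ for all $i$, then $|I|\in\mathcal O(R^{(p-1)/2}\delta^{-p/2})$.

*Proof.* (a) Since $\|u+v\|^2\ge4u^{\mathsf T}v$, the points $\eta_i+g_i$ have pairwise distance at least $\sqrt{2\delta}$. They lie in a ball of constant radius, which proves the bound. This argument needs only the second inequality in (2) and a constant bound on all $\|\eta_i\|$ and $\|g_i\|$.

(b) Let $\rho:=R^{-1/2}\le1$, $n_i:=g_i/\|g_i\|$, and $z_i:=\eta_i+n_i$. By (2),
$$n_i^{\mathsf T}(\eta_j-\eta_i)\le\rho^2\qquad\text{for all }i,j.\tag{3}$$
Let $C$ be the Minkowski sum of $\operatorname{conv}\{\eta_j:j\in I\}$ and the unit ball. Then $z_i\in C$, while (3) gives $z_i+tn_i\notin C$ for $t>\rho^2$. So $z_i$ is within distance $\rho$ of the boundary of $C$.

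This boundary is the image of a sphere of constant radius under the nearest-point map onto $C$, which is $1$-Lipschitz. It can thus be covered by $\mathcal O(\rho^{1-p})$ balls of radius $\rho$. Consequently, $I$ splits into $\mathcal O(R^{(p-1)/2})$ groups in which $\|z_i-z_j\|\le4\rho$. Within a group, (3) yields
$$\|\eta_i-\eta_j\|^2+\|n_i-n_j\|^2=\|z_i-z_j\|^2-2(n_i-n_j)^{\mathsf T}(\eta_i-\eta_j)\le20\rho^2.$$

Fix a group and one of its members, denoted by $0$, and let $\xi_i:=\eta_i-\eta_0$. Then $\|\xi_i\|\le5\rho$ and $\|n_i-n_0\|\le5\rho$. Furthermore, $n_0^{\mathsf T}\xi_i\le\rho^2$ and
$$-n_0^{\mathsf T}\xi_i=n_i^{\mathsf T}(\eta_0-\eta_i)+(n_i-n_0)^{\mathsf T}\xi_i\le26\rho^2.$$
Thus $\xi_i$ has length at most $26\rho^2$ along $n_0$ and at most $5\rho$ orthogonal to $n_0$. The corresponding bounds for $g_i$ are $2R=2/\rho^2$ and $2R\cdot5\rho=10/\rho$.

Let $A$ be the symmetric linear map that scales by $\rho^2$ along $n_0$ and by $\rho$ orthogonal to $n_0$. The pairs $(A^{-1}\xi_i,Ag_i)$ are bounded by a constant and satisfy the second inequality in (2). By the argument for (a), the group has $\mathcal O(\delta^{-p/2})$ members. ∎

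For $K\ge1$, call a set $I$ of indices *$K$-bounded* if $|a_{ij}|\le K|a_{ii}|$ for all $i,j\in I$.

**Lemma 7.** A $K$-bounded set has $\mathcal O((K/\varepsilon)^{p+1})$ elements. If (P4) holds, it has $\mathcal O(\omega_p(K)\,\varepsilon^{-p/2})$ elements.

*Proof.* Restrict the matrix to $I\times I$. If $a_{jj}=0$, then row $j$ vanishes, and (P2) forces $j=\min I$. We discard this index and treat the two signs of $a_{ii}$ separately. After dividing each row $i$ by $|a_{ii}|$, we have, for a fixed $\sigma\in\{\pm1\}$,
$$a_{ii}=\sigma,\qquad|a_{ij}|\le K,\qquad a_{ji}<\sigma-\delta/2\quad\text{for }i<j.$$

Among the columns, choose a basis of the column space that spans a parallelepiped of maximum volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. Padding with zeros if necessary, we obtain $w_i,y_j\in\mathbb R^{p+1}$ with
$$a_{ij}=w_i^{\mathsf T}y_j,\qquad\|w_i\|_\infty\le K,\qquad\|y_j\|_\infty\le1.$$
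For $i<j$, we have $w_j^{\mathsf T}(y_j-y_i)>\delta/2$, and so $\|y_j-y_i\|_\infty>\delta/(2(p+1)K)$. This proves the first claim.

Now assume (P4), that is, $a_{ij}\le\sigma$. Let $t_j:=\|y_j\|_\infty$. Since $|w_j^{\mathsf T}y_j|=1$, we have $1/((p+1)K)\le t_j\le1$. Split the indices into $2(p+1)$ parts according to the position and sign of a coordinate that attains $t_j$, and consider one part. After a signed permutation of the coordinates, we can write
$$y_j=t_j\cdot(\eta_j,1),\qquad w_i=(w_i',w_i''),$$
with $\eta_j\in[-1,1]^p$ and $w_i'\in\mathbb R^p$. From $a_{ij}/t_j=w_i'^{\mathsf T}\eta_j+w_i''$ we get, for $i\neq j$,
$$w_i'^{\mathsf T}(\eta_j-\eta_i)=\frac{a_{ij}}{t_j}-\frac\sigma{t_i}\le\frac\sigma{t_j}-\frac\sigma{t_i},\tag{4}$$
$$(w_i'-w_j')^{\mathsf T}(\eta_i-\eta_j)=\frac{\sigma-a_{ij}}{t_j}+\frac{\sigma-a_{ji}}{t_i}>\frac{\delta}{2\max\{t_i,t_j\}}.\tag{5}$$

Give the index $i$ the *type* $(k,l)$, where $k$ is the integer with $2^{-k-1}<t_i\le2^{-k}$ and $l$ is the least non-negative integer with $\|w_i'\|\le2^l$. Both $k$ and $l$ lie between $0$ and $\log_2K+\mathcal O(1)$.

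Within one type, (4) and (5) show that $\eta_i$ and $g_i:=2^{-k}w_i'$ satisfy (2). We apply Lemma 6(a) if $l\le k$, and Lemma 6(b) with $R=2^{l-k-1}$ otherwise. The number of indices of type $(k,l)$ is therefore in
$$\mathcal O\big((1+2^{(l-k)(p-1)/2})\,\delta^{-p/2}\big).$$
For $p\ge2$, the sum over all types is in $\mathcal O\big((\log^2(2K)+K^{(p-1)/2})\,\delta^{-p/2}\big)$, as required.

For $p=1$, every type has $\mathcal O(\delta^{-1/2})$ indices, and it remains to count the types that occur. Sort the indices by $\eta_i$. By (5), $w_i'$ increases along this order. By (4), $\sigma/t_i$ is non-increasing while $w_i'<0$ and non-decreasing while $w_i'\ge0$. On each of these two stretches, $k$ and $l$ are thus monotone. Hence only $\mathcal O(\log(2K))$ types occur. ∎

### 4.3 Partitioning the Iterations

As in [23], we divide $\Lambda$ into simplices, but ours are adapted to an unknown coarse approximation set. Each simplex is then divided dyadically towards its boundary. The count below is a discrete counterpart of the volume growth of polytopal Hilbert geometries [25].

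**Lemma 8.** Let $\Delta\subseteq\Lambda$ be a $p$-dimensional simplex with short vertices. The indices $i$ with $\lambda^i\in\Delta$ can be partitioned into $\mathcal O(L^p)$ classes with the following property: if $i$ and $j$ are in the same class and $u$ is affine and non-negative on $\Delta$, then $u(\lambda^i)\le2u(\lambda^j)$.

*Proof.* The barycentric coordinates $b_0,\dots,b_p$ of $\lambda^i$ are short. Label $i$ by $(\lceil\log_2b_k\rceil)_{k=0}^p$, where $\log_20:=-\infty$. Each entry has $\mathcal O(L)$ possible values. The largest has only $\mathcal O(1)$, since $\max_kb_k\ge1/(p+1)$. So there are $\mathcal O(L^p)$ labels. Equal labels imply $b_k(\lambda^i)\le2b_k(\lambda^j)$ for all $k$, and $u$ is a non-negative combination of the functions $b_k$. ∎

*Proof of Theorems 3 and 4.* Let $B$ be a $\beta$-approximation set with $|B|=N_\beta$. Cover $\Lambda$ by the simplices of Lemma 1(c) for $B$, and apply Lemma 8 to each of them. This gives $\mathcal O((N_\beta+m)^{\lceil p/2\rceil}L^p)$ classes. We show that each class is $8\alpha\beta$-bounded. Let $i$ and $j$ belong to one class of a simplex $\Delta$. By Lemma 1(a), there are two cases.

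*Case 1: $G_B$ is affine and non-negative on $\Delta$.* Then $G_B\le F^*\le\beta G_B$ on $\Delta$. By (P3), $a_{jj}\ge0$ and $G_B(\lambda^i)\le2\alpha a_{ii}$. The affine function $u(\lambda):=\beta G_B(\lambda)-F_\lambda(x^j)$ is non-negative on $\Delta$. Applying Lemma 8 to $u$ and to $G_B$ gives
$$0\le u(\lambda^i)\le2u(\lambda^j)\le2\beta G_B(\lambda^j)\le4\beta G_B(\lambda^i).$$
Since $a_{ij}=\beta G_B(\lambda^i)-u(\lambda^i)$, it follows that $|a_{ij}|\le3\beta G_B(\lambda^i)\le6\alpha\beta\,a_{ii}$.

*Case 2: $G_B\le0$ on $\Delta$.* Then $F^*\le0$ on $\Delta$, so Lemma 8 applies to $\lambda\mapsto-F_\lambda(x)$ for every $x\in X$. Together with (P3), it gives
$$|a_{ij}|\le2|a_{jj}|\le4\alpha|F^*(\lambda^j)|\le4\alpha|a_{ji}|\le8\alpha|a_{ii}|.$$

Lemma 7 now yields the bound on $|S_1|$ and Theorem 4(a). Each pass has at most $|S_1|$ iterations. An iteration enumerates the vertices of a polyhedron with at most $m+2|S_1|$ inequalities in fixed dimension and makes at most one query per vertex. This completes the proof of Theorem 3.

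For the remaining parts of Theorem 4, consider the second pass.

(b) By (P3) and (P4),
$$-2\alpha\kappa|a_{ii}|\le-\kappa|F^*(\lambda^i)|\le a_{ij}\le a_{ii}.$$
So the set of all indices is $(1+2\alpha\kappa)$-bounded, and Lemma 7 applies.

(c) By (P1), the set of indices with $a_{ii}\ne0$ is $2^{\mathcal O(L)}$-bounded. By Lemma 7, it has $\mathcal O(L/\sqrt\varepsilon)$ elements. We show that at most three indices have $a_{ii}=0$.

Suppose there are four. Their parameter values are distinct by (P2), and $F^*$ vanishes at them by (P3). Among the first three, let $i$ have the middle parameter value. A convex function with three zeros vanishes between them, so $F^*=0$ near $\lambda^i$. The affine function $\lambda\mapsto F_\lambda(x^i)$ is thus zero at $\lambda^i$ and non-positive near it, so it is identically zero. This contradicts $a_{ji}<0$ for the fourth index $j$.

(d) Cover $\Lambda$ itself by the simplices of Lemma 13 and apply Lemma 8. Within a class, Lemma 8 and (P4) give $|a_{ij}|\le2|a_{jj}|\le2|a_{ji}|\le4|a_{ii}|$. By Lemma 7, each class has $\mathcal O(\varepsilon^{-p/2})$ elements. ∎

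## 5 Truncation of the Parameter Set

Unbounded parameter sets are handled in [23] by homogenization, which can add a parameter. Truncation avoids this and so preserves our exponents.

**Lemma 9.** Let $\gamma\ge1$ be short. For a sufficiently large $M\in2^{\mathcal O(L)}$, the polytope $\Lambda':=\Lambda\cap[-M,M]^p$ is $p$-dimensional, and every $\gamma$-approximation set for $(\Lambda',X,f)$ is a $\gamma$-approximation set for $\Pi$.

*Proof.* The interior of $\Lambda$ contains a short point, which gives the first claim. Suppose that $S$ contains no $\gamma$-approximate solution for some parameter vector in $\Lambda$, and let $x^*\in X$ be optimal there. Then the system
$$Q\lambda\ge d,\qquad F_\lambda(x^*)>\gamma F_\lambda(x),\qquad F_\lambda(x^*)>F_\lambda(x)/\gamma\qquad(x\in S)$$
is feasible. It has a short solution, with a length bound independent of $S$ and $x^*$. This solution lies in $\Lambda'$, and $S$ fails there as well. ∎

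Truncation adds $2p$ inequalities, changes $L$ by a constant factor, and increases neither $N_\beta$ nor $\kappa$. Hence the results of Sections 4 and 6 hold for all polyhedral parameter sets.

## 6 Approximation Sets of Near-Minimum Cardinality

Theorem 4(a) bounds the output polynomially in terms of the smallest approximation set. A different algorithm gives an almost linear bound.

**Theorem 10.** Under Assumption 1 and for every rational $\gamma\ge1$, an $\alpha^2\gamma$-approximation set of cardinality $\mathcal O(N_\gamma\log(2N_\gamma))$ can be computed in time polynomial in $\langle\Pi\rangle$, $L$, $N_\gamma$, and $T_{\mathsf{Alg}}$. For $p\le2$, the cardinality is in $\mathcal O(N_\gamma)$.

We use the reweighting method of Clarkson [9] and Brönnimann and Goodrich [5]; see Elbassioni [13] for a version for infinite range spaces. Our solutions are accessible only through the oracle, so we place the weights on polytopes of candidate images. These polytopes are split and discounted in the spirit of the weighted majority algorithm [19]. We need two known results.

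- *Centroids* [14]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- *Nets* [5, 15, 20]. Given a finite weighted point set in fixed dimension and $0<\theta\le1/2$, one can compute in polynomial time a *$\theta$-net* of size $\mathcal O(\theta^{-1}\log\theta^{-1})$. This is a subset that meets every open halfspace containing more than a fraction $\theta$ of the weight. In dimension at most three, size $\mathcal O(\theta^{-1})$ can be achieved.

For $y\in\mathbb R^{p+1}$, write $y[\lambda]:=\sum_{i=1}^p\lambda_iy_i+y_{p+1}$, and let
$$D:=\{y\in\mathbb R^{p+1}:y[\lambda]\le F^*(\lambda)\text{ for all }\lambda\in\Lambda\}.$$
The next lemma is an approximate separation routine of the kind used by Carr and Vempala [7].

**Lemma 11.** Given a short vector $y$, one can do one of the following in polynomial time with $\mathcal O(L)$ oracle calls:

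- *accept* $y$ and return a set $S_y\subseteq X$ with $|S_y|\le p+1$ and $y[\lambda]\le\psi_\alpha(G_{S_y}(\lambda))$ for all $\lambda\in\Lambda$;
- *reject* $y$ and return a closed halfspace that contains $D$ but not $y$.

*Proof.* Start with $S=\emptyset$ and maintain
$$W:=\{\lambda\in\Lambda:y[\lambda]>\psi_\alpha(F_\lambda(x))\text{ for all }x\in S\}.$$
This set is convex and relatively open in $\Lambda$. If it is non-empty, its closure is a full-dimensional polytope with short vertices. Its volume then lies between $2^{-\mathcal O(L)}$ and $2^{\mathcal O(L)}$.

While $W\ne\emptyset$, let $\lambda$ be its centroid and let $x:=\mathsf{Alg}_\alpha(\lambda)$. If $y[\lambda]>\psi_\alpha(F_\lambda(x))$, reject with the halfspace $\{z:z[\lambda]\le\psi_\alpha(F_\lambda(x))\}$. Otherwise, add $x$ to $S$. The new set $W$ is convex and misses the old centroid, so the volume drops by a constant factor. Unless $y$ is rejected, $W$ is empty after $\mathcal O(L)$ steps. By Helly's theorem, at most $p+1$ elements of $S$ already make $W$ empty, and we find them by enumeration. ∎

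We next fix some quantities. Choose $\mu\in2^{-\mathcal O(L)}$ with $\mu\le1$ below every positive number of the form $F_\lambda(x)-\psi_\alpha(F_\lambda(x'))$, where $x,x'\in X$ and $\lambda$ is a test point of a subset of $X$. For $x\in X$, let $U_x$ be the open ball around $f(x)-(0,\dots,0,\mu/2)$ with a radius in $2^{-\mathcal O(L)}$ so small that
$$F_\lambda(x)-\mu<z[\lambda]<F_\lambda(x)\qquad\text{for all }z\in U_x,\ \lambda\in\Lambda.\tag{6}$$
Each $U_x$ lies in $D$ and in the cube $C_0:=[-2^{L+2},2^{L+2}]^{p+1}$. Let $v\in2^{-\mathcal O(L)}$ be a rational lower bound on the volumes of these balls. The algorithm needs only $v$.

For a guess $n\le2^{\mathcal O(L)}$ of $N_\gamma$ and a large constant $c$, let
$$\theta:=\frac1{8n},\qquad T:=c\,nL^2,\qquad v_0:=\frac v{(T+1)^{p+1}}.$$
The *center* of a polytope $C\subseteq C_0$ of volume at least $v_0$ is its centroid, rounded to $\mathcal O(L)$ bits. We round so finely that a slab whose width is the rounding error meets $C_0$ in volume at most $v_0/100$. Then every convex subset of $C$ that misses the center has at most $2/3$ of the volume of $C$.

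**Algorithm 2.** For $n=1,2,4,\dots$, start with the single polytope $C_0$ of weight $1$ and perform up to $T$ rounds of the following steps.

> 1. For each polytope $C$: while $\operatorname{vol}(C)\ge v_0$ and Lemma 11 rejects its center, intersect $C$ with the returned halfspace. Delete $C$ if $\operatorname{vol}(C)<v_0$.
> 2. Give each center the weight of its polytope, compute a $\theta$-net $Y$ of the centers, and set $S\gets\bigcup_{y\in Y}S_y$.
> 3. If $F_\lambda(\mathsf{Alg}_\alpha(\lambda))\le\psi_{\alpha\gamma}(G_S(\lambda))$ at all test points of $S$, return $S$. Otherwise, take a violating test point $\lambda$ and set $H\gets\{z:z[\lambda]>\psi_\alpha(G_S(\lambda))\}$.
> 4. For each polytope $C$ of weight $u$: if its center lies in $H$, double its weight. Otherwise, replace it by $C\setminus H$ with weight $u$ and $C\cap\overline H$ with weight $\theta u$.

*Proof of Theorem 10.* By Lemma 1(b), a returned set is an $\alpha^2\gamma$-approximation set. It has at most $(p+1)|Y|$ elements.

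Fix $n$ and $x\in X$. The boundaries of the at most $T$ halfspaces $H$ divide $U_x$ into at most $(T+1)^{p+1}$ open pieces. So one piece $U$ has volume at least $v_0$. The cuts in Step 1 remove no point of $U\subseteq D$, and Step 4 never divides $U$. Hence $U$ lies in a single polytope at all times, and this polytope is never deleted. In particular, the family never becomes empty.

We claim that the algorithm returns a set if $N_\gamma\le n<2N_\gamma$. Suppose that all $T$ rounds fail. We compare two bounds on the weights.

*Upper bound.* By Lemma 11, $H$ misses $Y$, so the centers in $H$ carry at most a fraction $\theta$ of the weight. The new polytopes of the form $C\cap\overline H$ add at most another fraction $\theta$. The final total weight is therefore at most
$$(1+2\theta)^T\le2^{T/(2n)}.$$

*Lower bound.* Let $B$ be a $\gamma$-approximation set with $|B|\le n$. At a violating test point,
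$$\psi_\gamma(G_B(\lambda))\ge F^*(\lambda)>\psi_\gamma\big(\psi_\alpha(G_S(\lambda))\big).$$
Thus $f(x)\in H$ for some $x\in B$, and $U_x\subseteq H$ follows from (6) and the choice of $\mu$. One fixed $x\in B$ has this property in at least $T/n$ rounds. Consider the polytope that contains its piece $U$.

In a round with $U\cap H=\emptyset$, the weight of this polytope does not decrease. In a round with $U\subseteq H$, either its weight doubles, or its weight is multiplied by $\theta$ and its volume by at most $2/3$. The second alternative occurs at most
$$q:=\log_{3/2}\big(\operatorname{vol}(C_0)/v_0\big)\in\mathcal O(L+\log c)$$
times. Its final weight is thus at least $2^{T/n-q}\theta^q=2^{T/n}(16n)^{-q}$.

The two bounds give
$$cL^2/2\le q\log_2(16n)\in\mathcal O\big((L+\log c)L\big).$$
This is false for sufficiently large $c$, which proves the claim. So the algorithm stops with $n<2N_\gamma$, and the cardinality bounds follow from the sizes of the nets.

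It remains to bound the running time. Any two polytopes are separated by the boundary of one of the halfspaces $H$. Hence there are at most $(T+1)^{p+1}$ polytopes after Step 1. Each is described by at most $T$ inequalities from Step 4 and $\mathcal O(L)$ others, because every cut in Step 1 reduces the volume by a constant factor. All centers are short, so the encoding lengths of these inequalities are bounded by a fixed polynomial. Volumes and centroids can be computed in polynomial time in fixed dimension. ∎

## 7 Matching Lower Bounds

We now show that the bounds in Table 1 cannot be improved as functions of the quantities they contain.

**Theorem 12.** There are constants $\varepsilon_0,c>0$, depending only on $p$, such that the following holds for all rational $\varepsilon\in(0,\varepsilon_0]$.

- (a) For every $\kappa\ge0$, some maximization instance with $F^*>0$ and $F_\lambda(x)\ge-\kappa F^*(\lambda)$ has $N_{1+\varepsilon}\in\Omega(\omega_p(\kappa)\,\varepsilon^{-p/2})$.
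- (b) For $p=1$ and every $L\ge c\langle\varepsilon\rangle$, some maximization instance with $F^*>0$ has $N_{1+\varepsilon}\in\Omega(L/\sqrt\varepsilon)$.
- (c) Let $\Lambda$ be a simple polytope with $\nu$ vertices, given by facet inequalities of encoding length at most $L_0$. For every $L\ge c(L_0+\langle\varepsilon\rangle)$, some minimization instance on $\Lambda$ with $F_\lambda(x)>0$ has $N_{1+\varepsilon}\in\Omega(\nu\,(L/\sqrt\varepsilon)^p)$.

For the first row of Table 1, apply (c) to a product of $\lfloor p/2\rfloor$ polygons with $\Theta(m)$ edges each, times an interval if $p$ is odd. This polytope is simple and has $\Theta(m^{\lfloor p/2\rfloor})$ vertices.

*Proof.* Call a solution *indispensable* if it is the only $(1+\varepsilon)$-approximate solution for some parameter vector. We give three constructions with many indispensable solutions.

*First construction.* Let $\Lambda:=[-3,3]^p$, $b:=10p$, and $K:=1+\lfloor\kappa/2\rfloor$. One solution has the constant value $b/2$. The others are pairs $(n,s)$ with
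$$F_\lambda(n,s):=b+Ks\,(n^{\mathsf T}\lambda-1)-s^2/2.$$
Here $s$ ranges over $\Omega(\varepsilon^{-1/2})$ rationals in $[1,2]$ with pairwise distance at least $\sqrt{4b\varepsilon}$. The vector $n$ ranges over $\Omega((K/\varepsilon)^{(p-1)/2})$ rational unit vectors with pairwise distance at least $\sqrt{4b\varepsilon/K}$. Such vectors exist because rational points are dense on the sphere. We have $F^*\ge b/2$ and
$$F_\lambda(n,s)\ge b-K(6p+4)\ge-(K-1)b\ge-\kappa F^*(\lambda).$$

At $\lambda=(1+s/K)\,n\in\Lambda$, expanding gives
$$F_\lambda(n',s')=b+\frac{s^2}2-\frac{(s-s')^2}2-\frac{s'(K+s)}2\,\|n-n'\|^2.$$
The pair $(n,s)$ has a value in $[b,b+2]$. Every other pair is worse by at least $2b\varepsilon>(b+2)\varepsilon$, and the constant solution is worse by a factor of at least $2$. So all pairs are indispensable. This proves (a) for $p\ge2$, and for $p=1$ if $\kappa<4$.

For the other two constructions, let $M:=\lfloor2^{-p-3}/\sqrt\varepsilon\rfloor$, which is positive for small $\varepsilon_0$, and let
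$$\Gamma:=\{2^k(1+j/M):k\in\mathbb Z,\ j=0,\dots,M-1\}.$$
Distinct elements of $\Gamma$ differ by a factor of at least $1+1/(2M)$.

*Second construction.* Let $p=1$. For an integer $r\ge1$, let $\Lambda:=[1,2^r]$, $X:=\Gamma\cap[1,2^r)$, and
$$F_\lambda(s):=2s\lambda-s^2=\lambda^2-(\lambda-s)^2.$$
Then $F^*\ge1$ and $F_\lambda(s)\ge-4^r$. At $\lambda=s$, the solution $s$ has value $s^2$, and every other solution is worse by at least $s^2/(9M^2)>\varepsilon s^2$. So all $rM$ solutions are indispensable. Choosing $r=\lfloor\log_4\kappa\rfloor$ completes (a). All numbers have encoding length in $\mathcal O(r+\log M)$, so a suitable $r\in\Theta(L)$ proves (b).

*Third construction.* For each vertex $v$ of $\Lambda$, let $\ell_{v,1},\dots,\ell_{v,p}$ be the slack functions of the inequalities that are tight at $v$. Let $\rho:=2^{-r}$. The solutions are the pairs $(v,s)$ with $s\in(\Gamma\cap[\rho^{p+1},\rho^p))^p$. With $\pi(s):=s_1\cdots s_p$, we minimize
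$$F_\lambda(v,s):=\frac{\pi(s)}{p+1}\Big(1+\sum_{k=1}^p\frac{\ell_{v,k}(\lambda)}{s_k^{p+1}}\Big).$$

Fix $(v,s)$ and define $\lambda$ by $\ell_{v,k}(\lambda)=s_k^{p+1}$ for all $k$. Then $\|\lambda-v\|\le2^{\mathcal O(L_0)}\rho$. Every positive slack at $v$ is at least $2^{-\mathcal O(L_0)}$. So, if $r/L_0$ is sufficiently large, every inequality that is not tight at $v$ has slack greater than $2(p+1)\rho$ at $\lambda$. In particular, $\lambda\in\Lambda$. We have $F_\lambda(v,s)=\pi(s)\le\rho$, and we compare this with the other solutions $(v',s')$.

If $v'\ne v$, then some inequality that is tight at $v'$ is not tight at $v$. Since $\pi(s')/(s_k')^{p+1}\ge1$ for all $k$, it follows that $F_\lambda(v',s')>2\rho$.

If $v'=v$ and $s'\ne s$, then $F_\lambda(v,s')/F_\lambda(v,s)$ is the arithmetic mean divided by the geometric mean of the numbers
$$1,\ (s_1/s_1')^{p+1},\ \dots,\ (s_p/s_p')^{p+1}.$$
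Two of them differ by a factor of at least $1+1/(2M)$. Replacing both by their average preserves the sum and multiplies the product by at least $1+1/(24M^2)$. The inequality of arithmetic and geometric means thus gives
$$\frac{F_\lambda(v,s')}{F_\lambda(v,s)}\ge\Big(1+\frac1{24M^2}\Big)^{1/(p+1)}>1+\varepsilon.$$

So all $\nu(rM)^p$ solutions are indispensable. The coefficients have encoding length in $\mathcal O(r+L_0+\log M)$, and a suitable $r\in\Theta(L)$ proves (c). ∎

## 8 Conclusion

Sign assumptions are not needed for parametric approximation algorithms. Given a suitable oracle, the only obstacle to polynomial running time is the absence of small approximation sets. This obstacle never occurs for one parameter. For $p\ge2$ parameters, objective values down to $-\kappa$ times the optimum increase the worst-case cardinality by a factor of exactly the order $(1+\kappa)^{(p-1)/2}$.

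Our tight bounds concern the cardinality of the output. We have shown only that the number of oracle calls is polynomial, and we do not claim that Theorem 3 or Theorem 4(a) is tight. Sharpening these bounds for objective values of both signs is a natural next step.

## References

1. P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM* 51, 2004.
2. F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A* 15, 1982.
3. A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.
4. C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten. An approximation algorithm for a general class of parametric optimization problems. *J. Comb. Optim.* 43, 2022.
5. H. Brönnimann, M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.
6. E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
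7. R. Carr, S. Vempala. Randomized metarounding. *Random Structures Algorithms* 20, 2002.
8. K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17, 1988.
9. K. L. Clarkson. Algorithms for polytope covering and approximation. *WADS*, 1993.
10. I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.
11. I. Diakonikolas, M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM J. Comput.* 39, 2009.
12. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
13. K. Elbassioni. Finding small hitting sets in infinite range spaces of bounded VC-dimension. arXiv:1610.03812, 2016.
14. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
15. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
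16. S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. *J. Comb. Optim.* 44, 2022.
17. M. Holzhauser, S. O. Krumke. An FPTAS for the parametric knapsack problem. *Inform. Process. Lett.* 126, 2017.
18. N. Katoh, T. Ibaraki. A parametric characterization and an ε-approximation scheme for the minimization of a quasiconcave program. *Discrete Appl. Math.* 17, 1987.
19. N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.* 108, 1994.
20. J. Matoušek. Reporting points in halfspaces. *Comput. Geom.* 2, 1992.
21. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
22. L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. A polynomial-time inner approximation algorithm for multi-objective and parametric optimization. *INFORMS J. Comput.*, 2026. arXiv:2504.19677.
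23. L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.
24. R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.* 5, 1995.
25. C. Vernicos, C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.

## Appendix: Covering a Polytope by Simplices

The following fact is standard (see, e.g., [8]). We include a proof of the form used above.

**Lemma 13.** For fixed $k$, a $k$-dimensional polytope $P$ with $n$ facets is a union of $\mathcal O(n^{\lfloor k/2\rfloor})$ simplices of dimension $k$ spanned by vertices of $P$. If $P$ is simple and has $\nu$ vertices, then $k!\,\nu$ simplices suffice.

*Proof.* Choose a vertex and join it to recursively constructed covers of the facets that do not contain it. By induction, this uses at most one simplex per complete flag of faces. A simple polytope has $k!\,\nu$ complete flags, and $\nu\in\mathcal O(n^{\lfloor k/2\rfloor})$ by the upper bound theorem [24].

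If $P$ is not simple, relax its inequalities by generic amounts that tend to zero. This gives a sequence of simple polytopes containing $P$. Along a subsequence, the vertices are defined by the same sets of tight inequalities and the covers are combinatorially identical. Each vertex then converges to a basic feasible solution of the original system, which is a vertex of $P$. The limits of the simplices cover $P$. The lower-dimensional limits can be omitted, because the union of the others is closed and dense in $P$. ∎
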